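\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hy}{\mathcal{H}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Rad}{\mathfrak{R}_n}
\newcommand{\LL}{L^*}
\newcommand{\eps}{\varepsilon}
\newcommand{\hh}{\hat h}

\title{Sharp Optimistic Rates for Learning with a Smooth Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study optimistic rates, that is, generalization bounds for smooth non-negative losses that improve as the optimal risk $\LL$ decreases. The standard bound, due to Srebro, Sridharan and Tewari, is of order $\sqrt{\LL}\,\Rad\log^{3/2}n+\Rad^2\log^3n$, where $\Rad$ is the worst-case Rademacher complexity of the class. We determine the correct logarithmic factors. For a normalized loss and any class with $1/n\le\Rad^2\le1$, empirical risk minimization attains
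\[
\sqrt{\LL}\,\Rad\log\frac{e}{\LL}+\Rad^2\log^2\frac{e}{\Rad^2}.
\]
Conversely, for every sample size, complexity level and risk level, we construct a class on which no proper learner does better. For linear classes controlled by a strongly convex regularizer, both powers of the logarithm are halved, and this is also sharp. The upper bounds cut the loss into dyadic levels and localize each level separately. The lower bound links the levels through error-correcting codes.
\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}
\subsection{Background}
\paragraph{Problem statement.} Let $z=(x,y)$ have an unknown distribution $\P$, and let $\Pn$ be the empirical distribution of $n$ independent copies $z_1,\dots,z_n$. A hypothesis $h\in\Hy$ is a real function of $x$, and its loss is $\ell(h;z)=\phi(h(x),y)$. We write
\[
\LL:=\min_{h\in\Hy}\P\ell(h;z),\qquad \mathcal E(h):=\P\ell(h;z)-\LL .
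\]
A learner is \emph{proper} if its output always lies in $\Hy$. Empirical risk minimization (ERM) is the basic example. We assume throughout that minimizers exist and that suprema can be taken over countable subclasses.

\begin{assumption}[\bf smooth non-negative loss]\label{asm loss}
For every $y$, the function $\phi(\cdot,y)$ is non-negative and its square root is $\sqrt\beta$-Lipschitz on $\R$. Moreover, $\ell(h;z)\le B$ for all $h\in\Hy$ and all $z$.
\end{assumption}
The first condition holds for any non-negative $\phi$ with a $\beta$-Lipschitz derivative, because then $|\phi'|^2\le2\beta\phi$. It holds for the square loss with $\beta=1$. The class is measured by its worst-case Rademacher complexity
\[
\Rad:=\sup_{x_1,\dots,x_n}\E\sup_{h\in\Hy}\Big|\frac1n\sum_{i=1}^n\eps_ih(x_i)\Big|,
\]
where the $\eps_i$ are independent uniform signs. Srebro, Sridharan and Tewari \cite{sst} proved that, apart from the usual confidence terms,
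\begin{equation}\label{eq sst}
\mathcal E(\hh_{\rm ERM})\le O\Big(\sqrt{\beta\LL}\,\Rad\log^{3/2}n+\beta\Rad^2\log^3n\Big).
\end{equation}
Thus the usual rate $\Rad$ is nearly squared when $\LL$ is small. This bound and its proof have been reused in nonparametric regression \cite{rst}, multi-output prediction \cite{reeve} and interpolation learning \cite{zdks}. The logarithms have been removed for linear models with Gaussian data \cite{zkss,zdks}. To our knowledge, their correct order in the distribution-free setting has remained undetermined. We ask: \emph{what is the best possible bound in terms of $\Rad$ and $\LL$?}

\paragraph{Main challenges for the upper bound.} The proof of \eqref{eq sst} passes through $\ell_\infty$ covering numbers and Dudley's integral, and each step costs logarithms. The contraction inequality costs none, but it cannot exploit a small value of $\LL$. A sharp bound needs the accuracy of contraction together with localization.

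\paragraph{Main challenges for the lower bound.} Classes of sparse indicator functions show that proper learners pay $\sqrt{\log(1/\LL)}$ in the first term of \eqref{eq sst} and one logarithm in the second \cite{auer,bhmz,hlz}. These examples use a single scale of function values. Taking a product of $J$ of them at different scales multiplies both the error and $\Rad^2$ by $J$, so nothing is gained. A second logarithm requires a class in which the errors of different scales add up while their complexities do not.

\subsection{Contributions and organization of the paper}
Put $\Lambda(r):=1+\max\{\log(B/r),0\}$. Let $\kappa$ be the squared complexity of the problem, which for a general class is $\beta\Rad^2\lor B/n$. Note that $\Lambda(\kappa)\le\log(en)$. Our results are summarized below.
\begin{center}
\begin{tabular}{lcc}
\hline
 & factor on $\sqrt{\kappa\LL}$ & factor on $\kappa$\\
\hline
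previous upper bound \cite{sst} & $\log^{3/2}n$ & $\log^3n$\\
general classes (upper and lower bound) & $\Lambda(\LL)$ & $\Lambda(\kappa)^2$\\
regularized linear classes (upper and lower bound) & $\Lambda(\LL)^{1/2}$ & $\Lambda(\kappa)$\\
\hline
\end{tabular}
\end{center}

(1) We bound the local Rademacher complexity of a class of squares by localizing each dyadic level with its own parameter. Section \ref{sec method} describes the argument.

(2) We deduce a uniform convergence bound and an ERM guarantee for arbitrary classes. We then show that the guarantee is optimal among proper learners, up to an absolute constant, for all $n$, $\kappa$ and $\LL$. These results are in Section \ref{sec general}.

(3) We show that linear classes with a strongly convex regularizer need only half as many logarithms. Section \ref{sec linear} gives this result and two examples. All proofs are in the appendix.

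\section{Localizing one level at a time}\label{sec method}
In this section $B=1$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

\subsection{The existing argument}
Fix the sample, and let $T\subseteq[0,1]^n$ be the set of vectors $t=(\sqrt{\ell(h;z_i)})_{i\le n}$, $h\in\Hy$. After symmetrization, the quantity to be bounded is
\[
\mathcal Q(T,r):=\E\sup_{t\in T:\ \|t\|_2^2\le nr}\ \sum_{i=1}^n\eps_it_i^2 ,
\]
where a supremum over the empty set is $0$. The argument of \cite{sst} starts from the inequality $\|t^2-s^2\|_2\le2\sqrt{nr}\,\|t-s\|_\infty$ and chains in $\ell_\infty$. The power of $\log n$ in general $\ell_\infty$ covering bounds is itself a delicate question \cite{rv,jpr}. Our argument does not use such bounds.

\subsection{A sharp bound for classes of squares}
\begin{definition}[\bf hereditary width]
A set $T\subseteq[0,1]^n$ has hereditary width at most $\rho$ if
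\[
\E\sup_{t\in T}\sum_{i\in I}\eps_it_i\le\rho\sqrt{|I|}\qquad\text{for all }I\subseteq[n].
\]
\end{definition}
The set defined above has hereditary width at most $2\sqrt{n\beta}\,\Rad$ (Appendix \ref{app upper}).

\begin{proposition}[\bf local complexity of squares]\label{prop main}
If $T\subseteq[0,1]^n$ has hereditary width at most $\rho$, where $\rho\ge1$, then for all $r\in(0,1]$,
\[
\mathcal Q(T,r)\le C\rho\sqrt{nr}\,\Lambda(r).
\]
\end{proposition}

To describe the proof, let $\gamma_j=2^{-j}$, and let $J$ be the least positive integer with $\gamma_J\le\sqrt r$. Then $J\le\Lambda(r)$. For $u\in[0,1]$,
\begin{equation}\label{eq levels}
u^2=\min\{u,\gamma_J\}^2+\sum_{j=1}^J\varphi_j(u),\qquad
\varphi_j(u):=\min\{\max\{u,\gamma_j\},2\gamma_j\}^2-\gamma_j^2 .
\end{equation}
The function $\varphi_j$ is $4\gamma_j$-Lipschitz, takes values in $[0,3\gamma_j^2]$, and vanishes on $[0,\gamma_j]$. We localize level $j$ by the count $k_j(t):=\#\{i:t_i>\gamma_j/2\}$. These counts satisfy
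\begin{equation}\label{eq budget}
\sum_j\gamma_j^2k_j(t)=\sum_i\ \sum_{j:\gamma_j<2t_i}\gamma_j^2\le6\|t\|_2^2 .
\end{equation}
If the set of large coordinates were known in advance, contraction on that set would bound level $j$ with no logarithm. The next lemma limits the number of essentially different such sets.

\begin{lemma}[\bf packing of sparse vectors]\label{lem packing}
Let $T$ have hereditary width at most $\rho$. Fix $I\subseteq[n]$, $a\in\R$, $\eta>0$ and a real $k\in(0,n]$. Suppose that $t^1,\dots,t^N\in T$ satisfy the following.
\begin{itemize}
\item[(i)] Each $t^l$ exceeds $a$ in at most $k$ coordinates of $I$.
\item[(ii)] For each pair, there are more than $k/4$ coordinates of $I$ at which one vector is at most $a$ and the other exceeds $a+\eta$.
\end{itemize}
Then $\log N\le C(\rho/\eta)^2\log(en/k)$.
\end{lemma}

This lemma locates all but $k/4$ of the large coordinates. Applying it again to the remaining ones, with a slightly higher threshold each time, gives the following bound.

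\begin{lemma}[\bf one level]\label{lem level}
Let $T$ have hereditary width at most $\rho$. For every $j\ge1$ and $k\in(0,n]$,
\[
\E\sup_{t\in T:\ k_j(t)\le k}\ \sum_{i=1}^n\eps_i\varphi_j(t_i)\le C\gamma_j\rho\sqrt{k\log(en/k)}.
\]
\end{lemma}

Substituting the largest possible count $k\approx nr/\gamma_j^2$ at each level would lose a factor $J$. Instead, we make the bound hold with $k$ replaced by the actual count $k_j(t)$. Then \eqref{eq budget} and the Cauchy--Schwarz inequality lose only $\sqrt J$.

\subsection{Relation to earlier techniques}
Dyadic level sets were used for the $\ell_1$ ball by Bourgain \cite{bourgain} and by Haviv and Regev \cite{haviv}; see also \cite{bdjr}. There the levels are approximated by sampling vertices of the ball, which has no counterpart for a general class. Random extraction of coordinates, used in Lemma \ref{lem packing}, is a classical way to prove packing bounds \cite{dudley,mv}. To replace a fixed radius by the value of a functional at the hypothesis, we use the peeling argument of Xu and Zeevi \cite[Proposition 1]{xz}. We apply it once for each count $k_j$ and once for the risk, in variants that we prove in place. The passage from local Rademacher averages to risk bounds is standard \cite{bbm}.

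\section{Optimistic rates for general classes}\label{sec general}
\subsection{Upper bound}
\begin{theorem}[\bf optimistic rate for general classes]\label{thm upper}
Let Assumption \ref{asm loss} hold, and let $\kappa\ge\beta\Rad^2\lor B/n$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, all $h\in\Hy$ satisfy
\begin{equation}\label{eq uniform}
\Big|\sqrt{\P\ell(h;z)}-\sqrt{\Pn\ell(h;z)}\Big|\le C\sqrt\kappa\,\Lambda\big(\P\ell(h;z)\lor\kappa\big)+C\sqrt{\frac{B\log(1/\delta)}{n}} .
\end{equation}
On the same event, every empirical risk minimizer satisfies
\begin{equation}\label{eq erm}
\mathcal E(\hh_{\rm ERM})\le C\bigg(\sqrt{\kappa\LL}\,\Lambda(\LL)+\kappa\Lambda(\kappa)^2+\sqrt{\frac{B\LL\log(1/\delta)}{n}}+\frac{B\log(1/\delta)}{n}\bigg),
\end{equation}
where the first term is $0$ if $\LL=0$.
\end{theorem}

\paragraph{Remarks.} 1) Neither the loss nor the class needs to be convex.

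\noindent 2) Since $\Lambda$ is non-increasing, the upper bound on $\sqrt{\P\ell(h;z)}$ in \eqref{eq uniform} remains true with $\Pn\ell(h;z)$ inside $\Lambda$. It can therefore be evaluated from data.

\noindent 3) The requirement $\kappa\ge B/n$ matters only if the range of the loss is much larger than the class can account for. For the square loss with $|y|\le b:=\sup_{h,x}|h(x)|$, we can take $B=4b^2$, and $\Rad\ge b/\sqrt{2n}$ gives $B/n\le8\Rad^2$.

\paragraph{Comparison with existing results.} Suppose that $\kappa$ is of order $\beta\Rad^2$. When $\LL=0$, Theorem \ref{thm upper} replaces the factor $\log^3n$ in \eqref{eq sst} by at most $\log^2(en)$. When $\LL$ is of order $B$, it recovers the logarithm-free bound given by contraction, whereas \eqref{eq sst} loses $\log^{3/2}n$. The logarithms in \eqref{eq erm} depend on $n$ only through $\kappa$. In the realizable case, an expected error of $\epsilon\le B$ is thus reached as soon as $\kappa\le c\,\epsilon/\log^2(eB/\epsilon)$.

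\subsection{A matching lower bound}
\begin{theorem}[\bf optimality among proper learners]\label{thm lower}
Consider the square loss, with $\beta=B=1$. For all $n\ge1$, $\kappa\in[1/n,1]$ and $L\in[0,1]$, there is a finite class $\Hy$ of $[0,1]$-valued functions with $\Rad^2\le\kappa$ and the following property. For every proper, possibly randomized, learner $\hh$, there is a distribution with $\LL\le L$ such that
\[
\E\,\mathcal E(\hh)\ge c\Big(\sqrt{\kappa L}\,\Lambda(L)+\kappa\Lambda(\kappa)^2\Big).
\]
\end{theorem}

\paragraph{Remarks.} 1) Integrating \eqref{eq erm} over $\delta$ gives the same expression as an upper bound, because $\sqrt L\,\Lambda(L)$ is increasing up to a constant factor. Hence the worst-case rate of proper learning is determined up to absolute constants, and ERM attains it. The power of $\Lambda$ in \eqref{eq uniform} cannot be lowered either, since \eqref{eq erm} follows from \eqref{eq uniform}.

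\noindent 2) Convexity of the class does not improve \eqref{eq uniform}. Passing to the convex hull preserves $\Rad$ and can only increase the uniform deviation.

\noindent 3) The labels in the construction are identically zero, so the theorem says nothing about improper learners.

\paragraph{Discussion.} The class has $J\approx\Lambda(L\lor\kappa)$ levels. Each level is a sparse class of the kind used in \cite{auer,hlz}, and contributes one logarithm. The position of each level encodes all earlier choices through an error-correcting code. A hypothesis that adapts one level to the Rademacher signs therefore moves its later levels away from the sample points. As a result only a bounded number of levels count towards $\Rad$, while a learner makes errors on all $J$ of them.

\section{Optimistic rates for regularized linear classes}\label{sec linear}
\subsection{Main result}
\begin{assumption}[\bf strongly convex regularizer]\label{asm linear}
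There are a norm $\|\cdot\|$ on $\R^p$, a compact convex set $\W$, and a continuous function $\Phi:\W\to[0,D]$ that is $1$-strongly convex with respect to this norm. The features satisfy $\|x\|_*\le1$ in the dual norm, and $\Hy\subseteq\{x\mapsto\langle w,x\rangle:w\in\W\}$.
\end{assumption}
This assumption is the usual source of Rademacher bounds of order $\sqrt{D/n}$ \cite{kst}.

\begin{theorem}[\bf optimistic rate for regularized linear classes]\label{thm linear}
(a) Let Assumptions \ref{asm loss} and \ref{asm linear} hold, and let $\kappa\ge(\beta D\lor B)/n$. Then Theorem \ref{thm upper} holds with $\Lambda$ replaced by $\Lambda^{1/2}$. In particular,
\[
\E\,\mathcal E(\hh_{\rm ERM})\le C\Big(\sqrt{\kappa\LL\Lambda(\LL)}+\kappa\Lambda(\kappa)\Big).
\]
(b) For $n$, $\kappa$ and $L$ as in Theorem \ref{thm lower}, there is a class that satisfies Assumption \ref{asm linear} with $D\le n\kappa$, on which the lower bound of Theorem \ref{thm lower} holds with $\Lambda$ replaced by $\Lambda^{1/2}$.
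\end{theorem}

The proof of (a) describes the level sets of a hypothesis by the mistakes of an online algorithm. Zhang \cite{zhang} used this device to bound covering numbers at one scale; see also \cite{hr}. We let one run of the algorithm pass through all the levels, so that their description costs are charged to a single potential. Sharing a convexity budget among scales is familiar from majorizing measure arguments for uniformly convex bodies \cite{gmpt}. Part (b) is the known one-level example \cite{auer,hlz}, included for completeness.

\paragraph{Comparison with existing results.} If $\phi$ is convex and the learner may output any point of $\W$, mirror descent achieves the optimistic rate without logarithms \cite{sst}. That guarantee concerns one algorithm. Theorem \ref{thm linear} holds uniformly over the class and allows non-convex losses and constraints. In this setting it replaces the factor $\log^3n$ in \eqref{eq sst} by at most $\log(en)$.

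\subsection{Illustrative examples}
\begin{example}[\bf Euclidean balls]
Let $\|x\|_2\le1$ and $\|w\|_2\le R$, so that $D=R^2/2$. For the loss $\langle w,x\rangle^2$, Theorem \ref{thm linear} gives a relative form of Rudelson's bound for sample covariance matrices \cite{rudelson}, with its single logarithm. The theorem extends this to every loss satisfying Assumption \ref{asm loss}.
\end{example}

\begin{example}[\bf $\ell_1$ balls and restricted isometries]
Let $x\in\R^p$ satisfy $\|x\|_\infty\le K$ and $\E xx^\top=I$, and let $s\ge1$. Take $\W$ to be the simplex in $\R^{2p}$, with features $(x,-x)/K$ and $\Phi(w)=\log(2p)+\sum_iw_i\log w_i$. By Pinsker's inequality, Assumption \ref{asm linear} holds with $D=\log(2p)$. Use the square loss with $y=0$. If $\|v\|_2=1$ and $\|v\|_1\le\sqrt s$, then $x\mapsto\langle v,x\rangle/(K\sqrt s)$ belongs to the class and has risk $1/(K^2s)$. So with probability at least $1-\delta$, all such $v$ satisfy
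\[
\Big|\sqrt{\Pn\langle v,x\rangle^2}-1\Big|\le C\sqrt{\frac{K^2s\,\big(\log(eK^2s)\log(2p)+\log(1/\delta)\big)}{n}} .
\]
In particular, $O(s\log(es)\log p)$ random rows of a Hadamard matrix give a restricted isometry on $s$-sparse vectors. For comparison, \cite{haviv,bdjr} require $O(s\log^2s\log p)$ rows, and $\Omega(s\log s\log(p/s))$ rows are necessary for the Walsh--Hadamard matrix in a wide range of $s$ \cite{blasiok}.
\end{example}

\section{Concluding remarks}
The fast term of the optimistic rate contains two logarithms of different origin. One is the cost of locating the samples on which the loss is large, and it is already present for finite VC classes. The other counts the scales of the loss. It is unavoidable for general classes and disappears in the presence of a strongly convex regularizer.

Our results settle the question for uniform convergence, for ERM and for proper learning. We do not know whether an improper learner can achieve $\sqrt{\kappa\LL}+\kappa$ for every class and every smooth loss.

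\appendix

\section{Proofs of the upper bounds}
Dividing the loss by $B$, we assume $B=1$ in all proofs. The standard results we use are stated as (F1)--(F6) in Appendix \ref{app aux}. For $m\ge0$, put
\[
a_m:=1-\frac1{m+2},\qquad \eta_m:=a_{m+1}-a_m=\frac1{(m+2)(m+3)} .
\]

\subsection{Proof of Lemma \ref{lem packing}}
We may assume $N\ge2$. Then some coordinate varies by more than $\eta$ over $T$, so $\rho\ge\eta/2$. By enlarging $C$, we may therefore assume $N\ge2^{12}$.

\paragraph{Part I: creating a gap.} Cut $(a,a+\eta]$ into $64$ intervals of equal length. By (i), for each $l$ one of these intervals contains $t^l_i$ for at most $k/64$ indices $i\in I$. Hence one interval $G=(u,u+\eta/64]$ has this property for at least $N/64$ of the vectors.

Let $q=\lceil12(n/k)\log N\rceil\le13(n/k)\log N$. Draw $q$ independent uniform elements of $[n]$, and let $Q$ be the set of those that fall in $I$. Call a vector \emph{clean} if none of its coordinates in $Q$ lies in $G$. Each of the vectors just selected is clean with probability at least
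\[
\Big(1-\frac{k}{64n}\Big)^q\ge\exp\Big(-\frac{qk}{32n}\Big)\ge N^{-1/2}.
\]
For a given pair, $Q$ misses all the coordinates in (ii) with probability at most $e^{-qk/(4n)}\le N^{-3}$. So the event $\mathcal A$ that $Q$ contains such a coordinate for every pair fails with probability at most $1/(2N)$. It follows that
\[
\E\big[\#\{\text{clean vectors}\}\,\mathbf 1_{\mathcal A}\big]\ge\frac{\sqrt N}{64}-\frac12\ge\frac{\sqrt N}{128}.
\]
Fix a set $Q$ for which $\mathcal A$ holds and at least $\sqrt N/128$ vectors are clean.

\paragraph{Part II: counting.} By $\mathcal A$, the clean vectors define distinct subsets $\{i\in Q:t_i^l>u\}$ of $Q$. Suppose that this family shatters $Q'$. For every choice of signs on $Q'$, some clean vector then satisfies $\eps_i(t^l_i-u-\eta/128)\ge\eta/128$ for all $i\in Q'$. Averaging over the signs gives $|Q'|\eta/128\le\rho\sqrt{|Q'|}$. Thus the family has VC dimension at most $d:=(128\rho/\eta)^2$.

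By (F3), for every $\lambda\in(0,1]$,
\[
\frac{\sqrt N}{128}\le\sum_{i\le d}\binom qi\le\lambda^{-d}(1+\lambda)^q\le\lambda^{-d}e^{\lambda q}.
\]
The choice $\lambda=k/(52n)$ gives $e^{\lambda q}\le N^{1/4}$, and hence $N^{1/4}\le128\,(52n/k)^d$. Since $d\ge1$, the lemma follows.\hfill$\square$

\subsection{Proof of Lemma \ref{lem level}}
Write $\gamma=\gamma_j$, $\varphi=\varphi_j$ and $s_m=k4^{-m}$. For $I\subseteq[n]$, define
\[
T_m(I):=\big\{t\in T:\#\{i\in I:t_i>a_m\gamma\}\le s_m\big\},\qquad
F_m:=\max_{I\subseteq[n]}\E\sup_{t\in T_m(I)}\sum_{i\in I}\eps_i\varphi(t_i).
\]
It suffices to bound $F_0$. Since $\varphi$ vanishes on $[0,\gamma]$, we have $F_m=0$ once $s_m<1$.

Fix $m$ and $I$ with $T_m(I)$ non-empty. Choose $t^1,t^2,\ldots\in T_m(I)$ one after another, and set
\[
S_l:=\{i\in I:t_i^l>a_m\gamma\},\qquad U_l:=T_m(I)\cap T_{m+1}(I\setminus S_l).
\]
Note that $t^l\in U_l$. Each new vector is chosen outside all earlier sets $U_l$, for as long as this is possible. If $l'>l$, then $t^{l'}$ exceeds $a_{m+1}\gamma$ in more than $s_m/4$ coordinates of $I$ at which $t^l$ is at most $a_m\gamma$. By Lemma \ref{lem packing}, the procedure stops after $N$ steps, where
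\[
\log N\le C\Big(\frac{\rho}{\eta_m\gamma}\Big)^2\log\frac{en}{s_m},
\]
and then $T_m(I)=\bigcup_{l\le N}U_l$.

Let $Z_l=\sup_{t\in U_l}\sum_{i\in I}\eps_i\varphi(t_i)$. Splitting $I$ into $S_l$ and $I\setminus S_l$, and applying (F1) on $S_l$, gives
\[
\E Z_l\le4\gamma\rho\sqrt{s_m}+F_{m+1}.
\]
For $t\in T_m(I)$, the vector $(\varphi(t_i))_{i\in I}$ has Euclidean norm at most $3\gamma^2\sqrt{s_m}$. By (F2), $\E\max_lZ_l\le\max_l\E Z_l+3\gamma^2\sqrt{8s_m\log N}$. Therefore
\[
F_m\le F_{m+1}+C\gamma\rho\,2^{-m}(m+3)^2\sqrt{k\log(e4^mn/k)} .
\]
Summing over $m\ge0$ completes the proof.\hfill$\square$

\subsection{Proof of Proposition \ref{prop main}}
The first term of \eqref{eq levels} is $2\gamma_J$-Lipschitz on $[0,1]$. By (F1), it contributes at most $2\rho\sqrt{nr}$ to $\mathcal Q(T,r)$.

For $1\le j\le J$ and $0\le l\le j+1$, define
\[
Z_{j,l}:=\sup_{t\in T:\ k_j(t)\le nr4^l}\ \sum_i\eps_i\varphi_j(t_i),\qquad
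\xi_j:=\max_{0\le l\le j+1}\frac{(Z_{j,l}-\E Z_{j,l})_+}{3\gamma_j^2\sqrt{nr4^l}} .
\]
Lemma \ref{lem level}, with $k=\min\{n,nr4^l\}\ge nr$, gives $\E Z_{j,l}\le C\gamma_j\rho\sqrt{nr4^l\Lambda(r)}$. By (F2), $\E\xi_j^2\le8(j+2)$.

Let $t\in T$ satisfy $\|t\|_2^2\le nr$. Then $k_j(t)\le nr4^{j+1}$, and the least $l\ge0$ with $k_j(t)\le nr4^l$ satisfies $nr4^l\le nr+4k_j(t)$. Hence, for all such $t$ and all $j$ at once,
\[
\sum_i\eps_i\varphi_j(t_i)\le C\gamma_j\sqrt{nr+k_j(t)}\,\Big(\rho\sqrt{\Lambda(r)}+\gamma_j\xi_j\Big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq budget},
\[
\sum_{j=1}^J\sum_i\eps_i\varphi_j(t_i)\le C\sqrt{nr}\,\Big(J\rho^2\Lambda(r)+\sum_j\gamma_j^2\xi_j^2\Big)^{1/2}.
\]
The right side does not depend on $t$. Since $J\le\Lambda(r)$ and $\rho\ge1$, its expectation is at most $C\rho\sqrt{nr}\,\Lambda(r)$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm upper}}\label{app upper}
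We may assume $\kappa\le1$, since both claims are trivial otherwise.

\paragraph{Part I: the hereditary width.} Let $I\subseteq[n]$ have $m\ge1$ elements. Repeat each $x_i$, $i\in I$, exactly $q=\lfloor n/m\rfloor\ge n/(2m)$ times, and add arbitrary points to reach $n$. By Jensen's inequality, the added points can be dropped from the Rademacher average. The sum of the $q$ signs attached to $x_i$ is symmetric, and its mean absolute value is at least $\sqrt{q/2}$ by Khintchine's inequality. Applying Jensen's inequality to these absolute values gives
\[
n\Rad\ge\sqrt{q/2}\ \E\sup_{h\in\Hy}\sum_{i\in I}\eps_ih(x_i).
\]
By (F1), for every sample the set $T$ has hereditary width at most $2\sqrt{n\beta}\,\Rad\le2\sqrt{n\kappa}$. Proposition \ref{prop main} now shows that, with $\alpha=1$,
\begin{equation}\label{eq local}
\mathcal Q(T,r)\le Cn\sqrt{\kappa r}\,\Lambda(r)^\alpha\qquad\text{for every sample and all }r\in(0,1].
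\end{equation}
The rest of the proof uses only \eqref{eq local} and $\kappa\ge1/n$. We write it for $\alpha\in\{1/2,1\}$.

\paragraph{Part II: a fixed risk level.} Fix $r\in(0,1]$, and let $W_r$ be the supremum of $|(\P-\Pn)\ell(h;z)|$ over all $h$ with $\P\ell(h;z)\le r$. These hypotheses have empirical risk at most $r':=\min\{r+W_r,1\}\ge r$, and their loss vectors have Euclidean norm at most $\sqrt{nr'}$. For any bounded $V\subseteq\R^n$ and $v^0\in V$,
\[
\E\sup_{v\in V}|\langle\eps,v\rangle|\le2\,\E\sup_{v\in V}\langle\eps,v\rangle+\|v^0\|_2 .
\]
We symmetrize by (F4) and apply this inequality and \eqref{eq local} conditionally on the sample. Using $\Lambda(r')\le\Lambda(r)$ and Jensen's inequality, we get
\[
\E W_r\le C\sqrt\kappa\,\Lambda(r)^\alpha\sqrt{r+\E W_r}.
\]
Hence $\E W_r\le C\sqrt{\kappa r}\,\Lambda(r)^\alpha+C\kappa\Lambda(r)^{2\alpha}$.

\paragraph{Part III: peeling.} Define the non-increasing function
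\[
\omega(r):=\sqrt\kappa\,\Lambda(r)^\alpha+\sqrt{\log(1/\delta)/n}.
\]
For $l\ge0$, apply (F4) with $r_l=e^{-l}$ and $u_l=\log(1/\delta)+l+1$. We have $\sum_le^{-u_l}\le\delta$ and $(l+1)/n\le\kappa\Lambda(r_l)^{2\alpha}$. So with probability at least $1-\delta$,
\[
W_{r_l}\le C\sqrt{r_l}\,\omega(r_l)+C\omega(r_l)^2\qquad\text{for all }l\ge0.
\]
Given $h$, write $\P\ell$ and $\Pn\ell$ for its two risks. Let $s=\P\ell\lor\kappa$ and choose $r_l\in[s,es)$. Since $\sqrt s\le\sqrt{\P\ell}+\omega(s)$,
\[
|\P\ell-\Pn\ell|\le C\sqrt{\P\ell}\;\omega(s)+C\omega(s)^2 .
\]
If $\sqrt{\P\ell}\ge\omega(s)$, divide by $\sqrt{\P\ell}+\sqrt{\Pn\ell}$. Otherwise both square roots are at most $C\omega(s)$. In either case $|\sqrt{\P\ell}-\sqrt{\Pn\ell}|\le C\omega(s)$, which is \eqref{eq uniform}.

Apply this bound to $\hh_{\rm ERM}$ and to a population minimizer. Both have risk at least $\LL$, so
\[
\sqrt{\P\ell(\hh_{\rm ERM};z)}\le\sqrt{\LL}+C\omega(\LL\lor\kappa).
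\]
Squaring gives \eqref{eq erm}.\hfill$\square$

\subsection{Proof of Theorem \ref{thm linear}(a)}
It suffices to prove \eqref{eq local} with $\alpha=1/2$. Fix the sample and $r\in(0,1]$, and put $\rho=\sqrt{2n\kappa}\ge1$. Let $\psi_i=\sqrt{\phi(\cdot,y_i)}$, so that a hypothesis $w$ corresponds to the vector $t_i=\psi_i(\langle w,x_i\rangle)$. Let $\Phi^*$ and $w(\theta)$ be as in (F6), and note that $\Phi^*(0)\le0$.

For $I\subseteq[n]$ and $\lambda>0$, repeated use of (F6) gives
\[
\lambda\,\E\sup_{w\in\W}\sum_{i\in I}\eps_i\langle w,x_i\rangle\le D+\E\,\Phi^*\Big(\lambda\sum_{i\in I}\eps_ix_i\Big)\le D+\frac{\lambda^2|I|}2 .
\]
Optimizing $\lambda$ and using (F1), we find that $T$ has hereditary width at most $\sqrt{2\beta D}\le\rho$. As before, the first term of \eqref{eq levels} contributes at most $2\rho\sqrt{nr}$.

\paragraph{Part I: two random procedures.} Let $\tau_m=nr4^{-m}$, let $m_*$ be the least $m\ge0$ with $\tau_m<1$, and put $\lambda_{j,m}=\eta_m\gamma_j/(2\sqrt\beta)$. For each $m\in\{0,\dots,m_*\}$ we perform an independent \emph{run}. Run $m$ starts from $\theta=0$ and passes through phases $j=1,\dots,J$, carrying $\theta$ from each phase to the next. A move in phase $j$ either ends the phase or makes one of the $2n$ updates $\theta\leftarrow\theta\pm\lambda_{j,m}x_i$. At the end of phase $j$ we record
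\[
R_{j,m}:=\big\{i:\psi_i(\langle w(\theta),x_i\rangle)>(a_m+\eta_m/2)\gamma_j\big\},
\]
and we set $S_{j,m}:=R_{j,m}\setminus\bigcup_{m'<m}R_{j,m'}$. The moves are drawn from one of two laws, neither of which involves the signs $\eps_i$.
\begin{itemize}
\item Under $\pi$, each move ends the phase with probability $1/2$, and otherwise is a uniformly random update.
\item The law $\nu_w$ depends on a hypothesis $w$. Call $i$ \emph{violated} if $|\langle w-w(\theta),x_i\rangle|>\lambda_{j,m}$. If at most $\tau_m$ indices are violated, the phase ends. Otherwise we update with a uniformly random violated index $i$, using the sign of $\langle w-w(\theta),x_i\rangle$.
\end{itemize}

\paragraph{Part II: sizes and description costs.} Fix a hypothesis $w$ with $\|t\|_2^2\le nr$, and work under $\nu_w$. If $i$ is not violated at the end of phase $j$ of run $m$, then $|\psi_i(\langle w(\theta),x_i\rangle)-t_i|\le\eta_m\gamma_j/2$. For such $i$,
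\[
t_i>a_{m+1}\gamma_j\ \Longrightarrow\ i\in R_{j,m}\ \Longrightarrow\ t_i>a_m\gamma_j .
\]
Thus $|S_{j,0}|\le k_j(t)+\tau_0$. For $m\ge1$, every element of $S_{j,m}$ is violated at the end of phase $j$ in run $m$ or in run $m-1$, so $|S_{j,m}|\le5\tau_m$. By \eqref{eq budget},
\begin{equation}\label{eq sizes}
\sum_j\gamma_j^2|S_{j,m}|\le7nr4^{-m}.
\end{equation}
No index is violated at the end of a phase of run $m_*$. Hence the disjoint sets $S_{j,0},\dots,S_{j,m_*}$ cover $\{i:t_i>\gamma_j\}$.

The potential $V(\theta)=\Phi^*(\theta)+\Phi(w)-\langle\theta,w\rangle$ is non-negative, and $V(0)\le D$. By (F6), each update in phase $j$ lowers it by at least $\lambda_{j,m}^2/2$. If $N_{j,m}$ is the number of updates in that phase, then
\[
\sum_j\gamma_j^2N_{j,m}\le8\beta D/\eta_m^2\le C(m+1)^4\rho^2 .
\]
The likelihood ratio of $\nu_w$ to $\pi$ is at most $4n/\tau_m=4^{m+1}/r$ for an update, and equals $2$ for the end of a phase. The set $S_{j,m}$ is determined by the first $j$ phases of runs $0,\dots,m$. The Kullback--Leibler divergence of $\nu_w$ from $\pi$, restricted to these moves, is therefore
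\[
K_{j,m}\le\sum_{m'\le m}\sum_{j'\le j}\Big(\E_{\nu_w}N_{j',m'}\cdot\log\frac{4^{m+1}}r+\log2\Big).
\]
Since $\sum_{j\ge j'}\gamma_j^2\le\frac43\gamma_{j'}^2$, we obtain
\begin{equation}\label{eq kl}
\sum_j\gamma_j^2K_{j,m}\le C(m+1)^6\rho^2\Lambda(r).
\end{equation}

\paragraph{Part III: change of measure.} For $S\subseteq[n]$, let
\[
Z_j(S):=\sup_{t'\in T}\sum_{i\in S}\eps_i\varphi_j(t'_i),\qquad
\zeta_j(S):=\frac{(Z_j(S)-\E_\eps Z_j(S))_+}{3\gamma_j^2\sqrt{|S|}},
\]
with $\zeta_j(\emptyset)=0$. By (F1), $Z_j(S)\le\gamma_j\sqrt{|S|}\,(4\rho+3\gamma_j\zeta_j(S))$. The variable
\[
\Gamma_{j,m}:=\log\E_\pi\exp\big(\zeta_j(S_{j,m})^2/16\big)\ge0
\]
depends on the signs but not on $w$. By (F2) and Jensen's inequality, $\E_\eps\Gamma_{j,m}\le\log2$. By (F5), for every choice of signs,
\[
\E_{\nu_w}\zeta_j(S_{j,m})^2\le16(K_{j,m}+\Gamma_{j,m}).
\]
We now combine the covering property, the Cauchy--Schwarz inequality in $j$, and the bounds \eqref{eq sizes} and \eqref{eq kl}:
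\begin{align*}
\sum_{j=1}^J\sum_i\eps_i\varphi_j(t_i)&\le\sum_{m=0}^{m_*}\E_{\nu_w}\sum_{j=1}^JZ_j(S_{j,m})\\
&\le C\sqrt{nr}\sum_{m=0}^{m_*}2^{-m}\Big(J\rho^2+(m+1)^6\rho^2\Lambda(r)+\sum_j\gamma_j^2\Gamma_{j,m}\Big)^{1/2}.
\end{align*}
The last expression does not depend on $w$, and its expectation is at most $C\rho\sqrt{nr\Lambda(r)}$. This proves \eqref{eq local} with $\alpha=1/2$. The bound in expectation follows by integrating over $\delta$.\hfill$\square$

\subsection{Auxiliary results}\label{app aux}
\begin{itemize}
\item[(F1)] \emph{Contraction} \cite{lt}. If each $g_i$ is $A$-Lipschitz, then $\E\sup_{t\in T}\sum_i\eps_ig_i(t_i)\le A\,\E\sup_{t\in T}\sum_i\eps_it_i$.

\item[(F2)] \emph{Concentration of Rademacher suprema} \cite[Chapter 6]{blm}. Let $Z=\sup_{v\in V}\langle\eps,v\rangle$, where $\|v\|_2\le\sigma$ on $V$. Then $\E e^{\lambda(Z-\E Z)}\le e^{2\lambda^2\sigma^2}$ for $\lambda\ge0$. Consequently $\zeta=(Z-\E Z)_+/\sigma$ satisfies $\E\zeta^2\le8$ and $\E e^{\zeta^2/16}\le2$. Any $N$ such suprema satisfy $\E\max_lZ_l\le\max_l\E Z_l+\sigma\sqrt{8\log N}$.

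\item[(F3)] \emph{Sauer--Shelah lemma.} A family of subsets of a set of at most $q$ points, with VC dimension at most $d$, has at most $\sum_{i\le d}\binom qi$ members.

\item[(F4)] \emph{Symmetrization and Bousquet's inequality} \cite{blm,bousquet}. Let $W=\sup_f|(\P-\Pn)f|$, over a class of $[0,1]$-valued functions with $\P f\le r$. Then $\E W\le2\,\E\sup_f|\frac1n\sum_i\eps_if(z_i)|$. With probability at least $1-e^{-u}$, we have $W\le2\E W+\sqrt{2ru/n}+2u/n$.

\item[(F5)] \emph{Donsker--Varadhan inequality} \cite[Chapter 4]{blm}. For probability measures $\nu,\pi$ and a bounded function $g$, we have $\E_\nu g\le\mathrm{KL}(\nu\|\pi)+\log\E_\pi e^g$.

\item[(F6)] \emph{Duality of strong convexity and smoothness} \cite{shalev}. Under Assumption \ref{asm linear}, let $\Phi^*(\theta)=\max_{w\in\W}\{\langle\theta,w\rangle-\Phi(w)\}$, with maximizer $w(\theta)$. Then $\Phi^*(\theta+v)\le\Phi^*(\theta)+\langle w(\theta),v\rangle+\|v\|_*^2/2$.
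\end{itemize}

\section{Proofs of the lower bounds}
Fix $n$, $\kappa$ and $L$ as in Theorem \ref{thm lower}. In this appendix,
\[
s=L\lor\kappa,\qquad J=1+\Big\lfloor\frac{\log_2(1/s)}{43}\Big\rfloor,\qquad M=2^{10J},\qquad d=\lceil n\kappa\rceil\le2n\kappa .
\]
Also put $\kappa'=2^{-43}\kappa$ and $L'=2^{-43}L$. Then $L'\lor\kappa'\le2^{-43J}$ and $J\ge c\Lambda(s)$.

For $\alpha\in\{1/2,1\}$ we have
\begin{equation}\label{eq compare}
\sqrt{\kappa L}\,\Lambda(L)^\alpha+\kappa\Lambda(\kappa)^{2\alpha}\le C\big(\sqrt{\kappa L}\,J^\alpha+\kappa J^{2\alpha}\big).
\end{equation}
Indeed, if $L\le\kappa$, then $\sqrt L\,\Lambda(L)^\alpha\le C\sqrt\kappa\,\Lambda(\kappa)^\alpha$. If $L>\kappa$, then $\Lambda(\kappa)=\Lambda(L)+\log(L/\kappa)$ and $\kappa\log^{2\alpha}(L/\kappa)\le C\sqrt{\kappa L}$.

\subsection{Hiding the best hypothesis}
A \emph{block system} consists of the following data.
\begin{itemize}
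\item A set $\Omega$ of at most $2^{41J}$ points is partitioned into at most $2^{5J}$ blocks. Each point has a color in $[M]$, and each block $b$ has a height $g_b\in(0,1]$.
\item For each map $\sigma$ from blocks to $[M]$, there is a set $A_\sigma\subseteq\Omega$ that contains exactly one point of each block $b$. This point has color $\sigma(b)$.
\end{itemize}
Let $h_\sigma$ equal $g_b$ at the point of $A_\sigma$ in block $b$, and $0$ outside $A_\sigma$. Put $S=\sum_bg_b^2$.

The associated \emph{product class} has domain $\{x_0\}\cup([d]\times\Omega\times\{0,1\})$. It has one member for each tuple $\bar\sigma=(\sigma^1,\dots,\sigma^d)$. This member equals $h_{\sigma^k}(x)$ at $(k,x,1)$ and vanishes elsewhere.

\begin{lemma}[\bf error of proper learners]\label{lem plant}
Suppose $1\le S\le J$. For every proper learner $\hh$ over the product class, there is a distribution with $y=0$ and $\LL\le L'$ such that
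\[
\E\,\mathcal E(\hh)\ge\tfrac14\big(\sqrt{\kappa'L'SJ}+\kappa'SJ\big).
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem plant}:} let
\[
r=L'\lor\kappa'SJ,\qquad \Delta=\sqrt{\kappa'SJ/r}\in(0,1],\qquad p=\frac r{dS}.
\]
The distribution $\P_{\bar\sigma}$ gives mass $p$ to both $(k,x,1)$ and $(k,x,0)$ if $x\notin A_{\sigma^k}$. If $x\in A_{\sigma^k}$, it gives them masses $p(1-\Delta)$ and $p(1+\Delta)$, respectively. The remaining mass is placed on $x_0$. This is possible because $2d|\Omega|p\le2\cdot2^{41J}\cdot J2^{-43J}\le1$.

Under $\P_{\bar\sigma}$ the best hypothesis is $\bar\sigma$, and its risk is $(1-\Delta)r$. This is at most $L'$, since either $r=L'$ or $\Delta=1$. A hypothesis $(\hat\sigma^1,\dots,\hat\sigma^d)$ has excess risk at least
\begin{equation}\label{eq excess}
p\Delta\sum_{k=1}^d\sum_bg_b^2\,\mathbf 1\{\hat\sigma^k(b)\ne\sigma^k(b)\}.
\end{equation}

Draw $\bar\sigma$ uniformly. Fix $k$ and $b$, and condition on $\sigma^{k'}$ for all $k'\ne k$. Let $\P_0$ agree with $\P_{\bar\sigma}$ outside the $k$th copy and give mass $p$ to every point of that copy. Let $X_\sigma$ be the likelihood ratio of the sample with respect to $\P_0^n$ when $\sigma^k=\sigma$. Since $np\Delta^2=n\kappa'J/d\le J$,
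\[
\E_0[X_\sigma X_{\sigma'}]=\big(1+2p\Delta^2|A_\sigma\cap A_{\sigma'}|\big)^n\le\exp\big(2J\,\#\{b':\sigma(b')=\sigma'(b')\}\big).
\]
For $u\in[M]$, put $G_u=\E_\sigma[X_\sigma\mathbf 1\{\sigma(b)=u\}]$. The probability that $\hat\sigma^k(b)=\sigma^k(b)$ is at most $\E_0\max_uG_u\le(\sum_u\E_0G_u^2)^{1/2}$. Two independent uniform maps agree on each block independently, with probability $1/M$. Since $e^{2J}/M\le2^{-5J}$,
\[
\sum_u\E_0G_u^2=\E_{\sigma,\sigma'}\Big[\mathbf 1\{\sigma(b)=\sigma'(b)\}\,\E_0[X_\sigma X_{\sigma'}]\Big]\le2^{-5J}\big(1+2^{-5J}\big)^{2^{5J}}\le\frac e{32}\le\frac14 .
\]
So each indicator in \eqref{eq excess} has expectation at least $1/2$. The expected excess risk, averaged over $\bar\sigma$, is at least $p\Delta dS/2=\frac12\sqrt{\kappa'SJr}$. This implies the claim.\hfill$\square$

\subsection{Proof of Theorem \ref{thm lower}}
We construct a block system with $S=J$ whose Rademacher complexity does not grow with $J$.

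\paragraph{Part I: the construction.} There are $J$ levels. Level $l$ has $d_l=4^{J+l}$ blocks, each of height $d_l^{-1/2}$. Thus $S=J$, and the total number of blocks is at most $2^{5J}$. Write $\sigma=(\sigma_1,\dots,\sigma_J)$ with $\sigma_l\in[M]^{d_l}$. We call $\sigma_{\le j}=(\sigma_1,\dots,\sigma_j)$ a prefix of length $j$.

For each level $l$, we claim that there is a map $f_l$ from prefixes of length $l-1$ to words in $[2^{26J}]^{d_l}$ with the following property:
\begin{equation}\label{eq code}
\begin{gathered}
\text{if $1\le m<l$ and two prefixes differ within their first $l-m$ levels,}\\
\text{then their words agree in at most $2^{-m/2}d_l$ positions.}
\end{gathered}
\end{equation}
To see this, let $m<l$ be a power of two (including $m=1$). Put $a=2^{-m}d_l$ and $q_m=\lceil3\cdot2^mM^{2^{1-m}}\rceil$. The fraction of words in $[q_m]^{d_l}$ that agree with a given word in at least $a$ positions is at most
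\[
\binom{d_l}aq_m^{-a}\le\Big(\frac{e2^m}{q_m}\Big)^a\le M^{-2d_l4^{-m}}.
\]
There are at most $M^{2d_l4^{-m}}$ prefixes of length $l-m$. By the greedy Gilbert--Varshamov procedure, we can assign words to them that pairwise agree in fewer than $a$ positions.

Let the symbol of $f_l$ at a position be the tuple of the symbols of all these codes at that position. Since $q_m\le2^{3m}M^{2^{1-m}}$, the alphabet has size at most $2^{6J}M^2=2^{26J}$. For a general $m$, property \eqref{eq code} follows from the code indexed by the power of two in $(m/2,m]$.

The points of block $(l,b)$ are the tuples $(l,b,v,u)$, with tag $v\in[2^{26J}]$ and color $u\in[M]$. Hence $|\Omega|\le2^{41J}$. The set $A_\sigma$ consists of the points
\[
\big(l,\ b,\ f_l(\sigma_{\le l-1})_b,\ \sigma_l(b)\big),\qquad l\in[J],\ b\in[d_l].
\]

\paragraph{Part II: weighted Rademacher averages.} We show that every $w\in\R^\Omega$ satisfies
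\begin{equation}\label{eq weighted}
\E\sup_\sigma\Big|\sum_{x\in\Omega}\eps_xw_xh_\sigma(x)\Big|\le13\|w\|_2 .
\end{equation}
Assume $\|w\|_2=1$. Define vectors indexed by pairs $(b,v)$:
\[
W_l(b,v):=\Big(\sum_uw_{(l,b,v,u)}^2\Big)^{1/2},\qquad
e_l(\sigma)(b,v):=d_l^{-1/2}\,\mathbf 1\{v=f_l(\sigma_{\le l-1})_b\}.
\]
Then $\|W_l\|_2\le1$ and $\|e_l(\sigma)\|_2=1$. For every choice of signs, the contribution of level $l$ to the sum in \eqref{eq weighted} has absolute value at most $\langle W_l,e_l(\sigma)\rangle\le1$.

Let $j,m\ge1$ with $j+m\le J$. Call a prefix of length $j$ \emph{$m$-heavy} if it has an extension $\sigma$ with
\[
\langle W_{j+m},e_{j+m}(\sigma)\rangle>2\cdot2^{-m/4}.
\]
Suppose that there are $N$ such prefixes, and choose one such extension for each. By \eqref{eq code}, the corresponding unit vectors have pairwise inner products at most $2^{-m/2}$. Applying the Cauchy--Schwarz inequality to $W_{j+m}$ and their sum gives
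\[
4N^22^{-m/2}\le N+N^22^{-m/2},
\]
so $N\le2^{m/2}$. Call a prefix \emph{heavy} if it is $m$-heavy for some $m$. The set of heavy prefixes does not depend on the signs, and it has at most $J^22^{J/2}$ elements.

A prefix $\pi$ of length $j$ determines the total contribution $Y_\pi$ of levels $1,\dots,j$. All heights are at most $2^{-J}$, so $\E Y_\pi^2\le4^{-J}$. Therefore
\[
\E\max_{\pi\text{ heavy}}|Y_\pi|\le\big(J^22^{J/2}4^{-J}\big)^{1/2}\le1 .
\]

Given $\sigma$, let $j$ be the length of its longest heavy prefix, with $j=0$ if there is none. Levels $1,\dots,j$ contribute at most the maximum just bounded. If $j<J$, level $j+1$ contributes at most $1$. In that case $\sigma_{\le j+1}$ is not heavy, so level $j+1+m$ contributes at most $2\cdot2^{-m/4}$ for each $m\ge1$. Since $2+2\sum_{m\ge1}2^{-m/4}<13$, we obtain \eqref{eq weighted}.

\paragraph{Part III: final steps.} Take any $n$ points of the domain of the product class. For each domain point $x$, let $\xi_x$ be the sum of the signs attached to its occurrences. These variables are independent and symmetric, and $\sum_x\E\xi_x^2=n$. Condition on their absolute values and apply \eqref{eq weighted} to each of the $d$ copies. The Cauchy--Schwarz inequality gives
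\[
n\Rad\le13\sqrt d\ \E\|\xi\|_2\le13\sqrt{dn},
\]
so $\Rad^2\le338\kappa$.

Let $\Hy$ be the product class divided by $19$. Then $\Rad^2\le\kappa$, and all risks are divided by $361$ because $y=0$. Lemma \ref{lem plant} with $S=J$, followed by \eqref{eq compare} with $\alpha=1$, proves the theorem.\hfill$\square$

\subsection{Proof of Theorem \ref{thm linear}(b)}
Take the block system with a single block, of height $1$, that contains one point of each color. Then $S=1$. Identify the points of the domain of the product class with distinct standard basis vectors. Each hypothesis is then a linear functional with $\|w\|_2^2=d$. Assumption \ref{asm linear} holds for the Euclidean ball of radius $\sqrt d$, with $\Phi(w)=\|w\|_2^2/2$ and $D=d/2\le n\kappa$. Lemma \ref{lem plant}, followed by \eqref{eq compare} with $\alpha=1/2$, gives the claim.\hfill$\square$

\end{document}
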